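# The Optimal Local Rate of Newton Interior-Point Algorithms for Degenerate Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a strictly feasible monotone linear complementarity problem in which some, but not all, indices are degenerate. We determine the best linear rate of feasible primal-dual Newton iterates that lie in a given convex, symmetric neighborhood of the central path and use step lengths at most $A\ge1$. The rate is explicit and depends on the problem only through its dimension and its number of degenerate indices. For $A=1$ it exceeds $1/4$, also bounds the infeasible algorithms of Monteiro and Wright, and is attained by the largest-step algorithm in 2-norm neighborhoods of radius at most $1/4$. It vanishes exactly when $A$ reaches an explicit threshold greater than 2. We also find the best rate for arbitrary feasible directions when each step must lie entirely in the neighborhood.

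## 1 Introduction

Given a positive semidefinite matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the monotone linear complementarity problem (LCP) asks for a point $z=(x,y)$ with

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

We suppose that the solution set $\mathcal S$ is nonempty. Let $B$ and $N$ contain the indices $i$ for which some solution has $x_i>0$ and $y_i>0$, respectively, and let $J$ contain the remaining, *degenerate*, indices. These sets are disjoint, and some $z^*\in\mathcal S$ has $x_B^*>0$ and $y_N^*>0$ [10, Lemma 1.1]. The following assumption is in force throughout.

**Assumption 1** $0<|J|<n$.

We put
$$K=B\cup N,\qquad \theta=|J|/n,\qquad Q=|J|(n-|J|)/n.$$
When $J=\emptyset$, quadratic convergence is possible [14]. When $|J|=n$, we have $q=0$, and a feasible affine scaling step of length $\alpha$ just multiplies $z$ by $1-\alpha/2$.

Monteiro and Wright [10] proved three results on the decrease of the gap $\mu=x^Ty/n$ for degenerate problems.

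- Newton algorithms in their *standard framework* converge at best linearly, with an unspecified factor.
- Feasible algorithms would have a factor of at most $1/4$ if the step lengths tended to 1 and the centering parameters to 0. They left open whether an algorithm can achieve this rate.
- The predictor-corrector algorithm has a factor of at most $1-c/Q^{1/4}$.

El-Bakry, Tapia, and Zhang [1] showed that the factor in the second result is exactly $1/4$. Superlinear convergence was later obtained by changing the direction. Mizuno [9] uses estimates of the index sets, while Sturm [13] and Stoer, Wechs, and Mizuno [12] use higher derivatives. We keep the Newton direction and find the best rate over all choices of step lengths and centering parameters.

A neighborhood is described by a condition $xy\in\mathcal C$ on the vector of products $x_iy_i$. Here $\mathcal C$ is any closed convex cone that is invariant under permutations of the coordinates, has $e=(1,\dots,1)^T$ in its interior, and consists of $0$ and strictly positive vectors. Let $v(s)$ be the vector equal to $1$ on $J$ and $1-s$ on $K$. Then

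$$\{s\mid v(s)\in\mathcal C\}=[-d',d],\qquad 0<d<1,\quad 0<d'<\infty. \tag{2}$$

For the two usual neighborhoods, with $\gamma,\beta\in(0,1)$, substitution gives

$$xy\ge\gamma\mu e:\qquad \frac1d=1+\frac{\gamma\theta}{1-\gamma}, \tag{3}$$

$$\|xy-\mu e\|\le\beta\mu:\qquad \frac1d=1-\theta+\frac{\sqrt Q}{\beta}. \tag{4}$$

Our main result is that the optimal value of $\limsup\mu_k^{1/k}$, over feasible Newton iterates with step lengths at most $A\ge1$, is

$$\rho(A)=\begin{cases}\left(\dfrac{1-a}{1+\sqrt{a+d-ad}}\right)^{2}&\text{if } a:=(A-1)d<1,\\[2mm] 0&\text{otherwise.}\end{cases} \tag{5}$$

In particular, $\rho(1)=(1+\sqrt d)^{-2}$.

Section 2 proves the lower bound, which for $A=1$ also covers the infeasible algorithms of [10]. It follows that the factor $1/4$ is unattainable in the standard framework, and that the exponent in $Q^{1/4}$ cannot be improved in the neighborhood (4).

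Section 3 shows that (5) is attained on every strictly feasible instance. Thus R-superlinear convergence is possible exactly when $A\ge1+1/d$. Lengthening Newton steps at singular solutions is a classical idea; see Griewank [3], Kelley and Suresh [5], and, for equation reformulations of complementarity problems, Oberlin and Wright [11]. The critical length there is 2, whereas our threshold always exceeds 2.

Section 4 finds the optimal rate for arbitrary directions when the segments between iterates must stay in the neighborhood. Section 5 shows that full steps attain $\rho(1)$ Q-linearly. The attaining sequences are generally existence results, since they use $|J|$ and start at a central point with a small gap. The exception is the largest-step algorithm of McShane [8] and Gonzaga [2]. It needs no such information, and we prove it optimal for $A=1$ in the neighborhood (4) with $\beta\le1/4$.

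Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For a point $z>0$ we write $w=xy$ and $r=y-Mx-q$, and we call $z$ *feasible* if $r=0$. The averages of $w$ over $J$ and $K$ are $P$ and $R$, and $s=1-R/P$, so that $\mu=(1-(1-\theta)s)P$. We set $\mathcal N=\{z>0\mid w\in\mathcal C\}$, while $\mathcal N_2(\beta)$ is the set of feasible $z>0$ satisfying the inequality in (4). Quantities at the next iterate carry a superscript $+$. Constants in $\mathcal O(\cdot)$ may depend on $M$, $q$, $\mathcal C$ and the bounds in condition (c) below, but not on the point considered.

## 2 Newton Algorithms: A Lower Bound

We call $\{z^k\}$ a *Newton sequence with step bound* $A\ge1$ if it has the following properties.

(a) $z^k\in\mathcal N$ for all $k$, and $\mu_k\to0$.

(b) $z^{k+1}=z^k+\alpha_k\Delta z^k$, where $0<\alpha_k\le A$ and, for some $\sigma_k\ge0$,
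$$M\Delta x^k-\Delta y^k=r^k,\qquad y^k\Delta x^k+x^k\Delta y^k=\sigma_k\mu_ke-w^k. \tag{6}$$

(c) Either all iterates are feasible, or else $A=1$, the iterates are bounded, and $\|r^k\|=\mathcal O(\mu_k)$.

Every sequence in the standard framework of [10] with $\mu_k\to0$ has these properties, with $A=1$ and the neighborhood (3).

**Theorem 2.1** *Every Newton sequence with step bound $A$ satisfies*
$$\liminf_{k\to\infty}\mu_k^{1/k}\ge\rho(A).$$

Before the proof, we record what this says about the rates in [10]. They are measured by $\Lambda=\limsup\mu_{k+1}/\mu_k$, which is at least $\limsup\mu_k^{1/k}$.

**Corollary 2.2** *A Newton sequence with step bound 1 has*
$$\Lambda\ge\left(1+\sqrt{\frac{1-\gamma}{1-\gamma+\gamma\theta}}\right)^{-2}>\frac14$$
*in the neighborhood (3), and $\Lambda\ge1-2\sqrt\beta/Q^{1/4}$ in the neighborhood (4). The two-step factor of the predictor-corrector algorithm of [10] is at least $1-\sqrt8/Q^{1/4}$.*

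*Proof.* Use (3)–(5), noting that $d\le\beta/\sqrt Q$ in (4). The predictor-corrector iterates lie in $\mathcal N_2(1/2)$, so their two-step factor is at least $\rho(1)^2\ge1-4\sqrt d$. ∎

The proof of the theorem reduces the iteration to the two averages $P$ and $R$. By compactness, every $w_i$ is of exact order $\mu$ on $\mathcal N$. Averaging $w$ over the permutations that preserve $J$ gives $Pv(s)\in\mathcal C$. Hence

$$z\in\mathcal N\ \Rightarrow\ -d'\le s\le d. \tag{7}$$

The first lemma contains the size estimates of [10, Section 2]. Because we allow longer steps, a proof is given in the appendix.

**Lemma 2.3** *Let $z\in\mathcal N$ have $\mu\le1$. Suppose that $z$ is feasible, or that $z=\mathcal O(1)$ and $r=\mathcal O(\mu)$. Then $x_N,y_B=\mathcal O(\mu)$, the components of $x_B$ and $y_N$ are bounded away from zero, and $\operatorname{dist}(z,\mathcal S)=\mathcal O(\sqrt\mu)$. In particular, $x_J,y_J=\mathcal O(\sqrt\mu)$.*

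**Lemma 2.4** *Let $0<\epsilon\le1$. Suppose that $\tilde x_J,\tilde y_J=\mathcal O(\epsilon)$ and that $\tilde x_N$, $\tilde y_B$, and $\tilde y-M\tilde x$ are $\mathcal O(\epsilon^2)$. Then*
$$\tilde x_J^T\tilde y_J=\tilde x^TM\tilde x+\mathcal O(\epsilon^3),\qquad \tilde x_K^T\tilde y_K=\tilde x^T(\tilde y-M\tilde x)+\mathcal O(\epsilon^3).$$

*Proof.* The two claims are equivalent, so we prove the first. Consider the linear map
$$(\tilde x,\tilde y)\mapsto(\tilde x_J,\tilde y_J,\tilde x_N,\tilde y_B,\tilde y-M\tilde x).$$
A pair $(f,f')$ in its kernel has $f^TMf=f^Tf'=0$, and hence $(M+M^T)f=0$. Subtracting such a pair changes neither the hypotheses nor the terms in the first claim. We may therefore take $(\tilde x,\tilde y)$ orthogonal to the kernel, in which case it is $\mathcal O(\epsilon)$. Then $\tilde x_K^T\tilde y_K$ and $\tilde x^T(\tilde y-M\tilde x)$ are both $\mathcal O(\epsilon^3)$, and the claim follows. ∎

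**Lemma 2.5** *Let $z$ and $z^+$ be as in Lemma 2.3. Put $(\delta x,\delta y)=z^+-z$ and $m=\max(\mu,\mu^+)$. Then*
$$\frac{\delta x_J^T\delta y_J}{|J|}\ge\big(\sqrt P-\sqrt{P^+}\big)^2-\mathcal O(m^{3/2}),\qquad \delta x_K^T\delta y_K=\delta x^T(r^+-r)+\mathcal O(m^{3/2}).$$

*Proof.* The function $|f|_M=(f^TMf/|J|)^{1/2}$ is a seminorm. Lemma 2.4, applied to $z-z^*$, gives $|x-x^*|_M^2=P+\mathcal O(\mu^{3/2})$. Thus $|x-x^*|_M=\sqrt P+\mathcal O(\mu)$, and likewise for $z^+$. Now apply Lemma 2.4 to $z^+-z$ with $\epsilon=\sqrt m$, and use
$$|\delta x|_M\ge\big|\,|x-x^*|_M-|x^+-x^*|_M\big|.\qquad∎$$

*Proof of Theorem 2.1.* We may assume that $a<1$ and that $\mu_k\le1$ for all $k$. By (6),
$$w^{k+1}=(1-\alpha_k)w^k+\alpha_k\sigma_k\mu_ke+\delta x\,\delta y,\qquad r^{k+1}=(1-\alpha_k)r^k.$$
Averaging over $J$ and over $K$, we obtain from Lemma 2.5

$$P_{k+1}\ge(1-\alpha_k)P_k+\alpha_k\sigma_k\mu_k+\big(\sqrt{P_k}-\sqrt{P_{k+1}}\big)^2-\mathcal O(m_k^{3/2}), \tag{8}$$

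$$R_{k+1}=(1-\alpha_k)R_k+\alpha_k\sigma_k\mu_k+\mathcal O(m_k^{3/2}+\alpha_k\|r^k\|). \tag{9}$$

Set $t_k=\sqrt{P_k/P_{k+1}}$ and $h_k=\|r^k\|/P_k$. Divide (8), and also the difference of (8) and (9), by $P_{k+1}$. Since $\sigma_k\ge0$, there are a constant $C$ and a sequence $\epsilon_k\to0$ such that

$$(1-\alpha_k)t_k^2+(t_k-1)^2\le1+\epsilon_k(1+t_k^2), \tag{10}$$

$$(t_k-1)^2\le s_{k+1}+(\alpha_k-1)s_kt_k^2+\epsilon_k(1+t_k^2)+C\alpha_kh_kt_k^2. \tag{11}$$

A negative $s_k$ can help one step, but only at the expense of the preceding step. To see this, let $b_k=\max(-s_k,0)\le d'$. By (7), $s_{k+1}\le d-b_{k+1}$. If $s_k\ge0$, then $(\alpha_k-1)s_kt_k^2\le at_k^2$. If $s_k<0$, then (10) gives
$$(\alpha_k-1)s_kt_k^2=b_k(1-\alpha_k)t_k^2\le b_k+d'\epsilon_k(1+t_k^2).$$
In both cases, the strictly convex quadratic $\phi(t)=(t-1)^2-at^2$ satisfies

$$\phi(t_k)\le d+b_k-b_{k+1}+(1+d')\epsilon_k(1+t_k^2)+C\alpha_kh_kt_k^2. \tag{12}$$

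We claim that $\{t_k\}$ is bounded and that the Cesàro means of $\alpha_kh_k$ tend to zero. In the feasible case $h_k=0$, and boundedness follows from (12) because $a<1$.

In the infeasible case $\alpha_k\le1$, so boundedness follows from (10). That inequality then gives $(2-\alpha_k)t_k^2\le2t_k+o(1)$, and hence $t_k\le2/(2-\alpha_k)+o(1)$. Since $h_k$ is bounded,
$$h_{k+1}=(1-\alpha_k)t_k^2h_k\le(1-\alpha_k^2/4)h_k+o(1).$$
Summation shows that the Cesàro means of $\alpha_k^2h_k$ tend to zero. By the Cauchy–Schwarz inequality, so do those of $\alpha_kh_k$. This proves the claim.

Let $\bar t_k$ be the mean of $t_0,\dots,t_{k-1}$. Averaging (12) and using convexity gives $\phi(\bar t_k)\le d+o(1)$. The larger root of $\phi(t)=d$ is $\rho(A)^{-1/2}$. By the arithmetic-geometric mean inequality,
$$(P_0/P_k)^{1/(2k)}\le\bar t_k\le\rho(A)^{-1/2}+o(1).$$
Since $P_k$ is of exact order $\mu_k$, the theorem follows. ∎

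## 3 Feasible Algorithms: Attaining the Bound

From here on we assume that (1) has a feasible point $z>0$. For each $\mu>0$ there is then a feasible *central* point, with $w=\mu e$ [6].

**Theorem 3.1** *For every $A\ge1$ there is a feasible Newton sequence with step bound $A$, with all $\sigma_k\in[0,1]$, such that $\mu_k^{1/k}\to\rho(A)$.*

Together with Theorem 2.1, this gives the threshold for superlinear convergence.

**Corollary 3.2** *A feasible Newton sequence with step bound $A$ and $\mu_k^{1/k}\to0$ exists if and only if $A\ge1+1/d$. For the neighborhoods (3) and (4), this condition is, respectively,*
$$A\ge2+\frac{\gamma\theta}{1-\gamma},\qquad A\ge2-\theta+\frac{\sqrt Q}{\beta}.$$

Three lemmas prepare the proof. The first extends the description of the Newton direction in [10, Lemma 4.5] to centering parameters that need not be small. Define the vector $u$ by
$$u_J=w_J/P-e,\qquad u_K=w_K/R-e.$$

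**Lemma 3.3** *Let $z\in\mathcal N$ be feasible with $\mu\le1$, and let $\sigma\in[0,1]$. Put $\tau=\sigma\mu$, $\kappa_J=(1-\tau/P)/2$, and $\kappa_K=1-\tau/R$. Define $\xi$ and $\zeta$ by*
$$\left(\frac{\Delta x_i}{x_i},\frac{\Delta y_i}{y_i}\right)=(\xi_i,\zeta_i)-\begin{cases}(\kappa_J,\kappa_J)&i\in J,\\(0,\kappa_K)&i\in B,\\(\kappa_K,0)&i\in N.\end{cases}$$
*Then $w(\xi+\zeta)=-\tau u$. Moreover, for $I=J$ and $I=K$,*
$$\sum_{i\in I}w_i\xi_i\zeta_i\ge-\mathcal O(\mu^{3/2}),\qquad \sum_{i\in I}w_i(\xi_i^2+\zeta_i^2)\le\frac{\tau^2\|u_I\|^2}{\min_{i\in I}w_i}+\mathcal O(\mu^{3/2}). \tag{13}$$

*Proof.* The identity restates $\Delta x/x+\Delta y/y=\tau e/w-e$. Since $\Delta x^T\Delta y\ge0$, we also have
$$\sum_iw_i\big[(\Delta x_i/x_i)^2+(\Delta y_i/y_i)^2\big]\le\sum_i(\tau-w_i)^2/w_i=\mathcal O(\mu).$$
Thus $\Delta x/x$ and $\Delta y/y$ are bounded.

Choose $\bar z\in\mathcal S$ within $\mathcal O(\sqrt\mu)$ of $z$, and let $(\tilde x,\tilde y)=\Delta z+\kappa_I(z-\bar z)$. Then $\tilde y=M\tilde x$. By Lemma 2.3, the pairs $(\tilde x_i/x_i,\tilde y_i/y_i)$ are bounded, and for $i\in I$ they equal $(\xi_i,\zeta_i)+\mathcal O(\sqrt\mu)$. Lemma 2.4 therefore applies with $\epsilon=\sqrt\mu$. It gives $\tilde x_I^T\tilde y_I\ge-\mathcal O(\mu^{3/2})$, which is the first inequality. The second follows from $\xi_i^2+\zeta_i^2=(\xi_i+\zeta_i)^2-2\xi_i\zeta_i$. ∎

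When $u$ is small, the iteration follows a model with two state variables. Say that a feasible $z>0$ is *$\eta$-close to the state $(p,s)$* if $\|w/p-v(s)\|_\infty\le\eta$.

**Lemma 3.4** *Fix $s\in[0,d)$, $\alpha>0$, and $\sigma\in[0,1]$. Put*
$$c=\sigma(1-(1-\theta)s),\qquad\lambda=1-\alpha(1-c)/2,\qquad\omega=(1-\alpha)(1-s)+\alpha c,$$
*and suppose that $\lambda,\omega>0$. For $\nu\in[0,1]$, let $V(\nu)$ be the vector equal to*
$$V_J=(1-\nu+\nu\lambda)^2\ \text{ on }J,\qquad V_K=(1-\nu)(1-s)+\nu\omega\ \text{ on }K.$$
*There is a constant $C$, depending also on $s,\alpha,\sigma$, with the following property. If $z$ is $\eta$-close to $(p,s)$ and $\eta+p^{1/4}\le1/C$, then each point $z+\nu\alpha\Delta z$ is positive, and its vector of products satisfies*
$$\|w(\nu)/p-V(\nu)\|_\infty\le C(\eta+p^{1/4}).$$

*Proof.* For small $\eta$ we have $z\in\mathcal N$, because $v(s)$ is interior to $\mathcal C$. Also, $u$, $P/p-1$, $R/p-(1-s)$, and $\tau/p-c$ are $\mathcal O(\eta)$. By (13), $\xi,\zeta=\mathcal O(\eta+p^{1/4})$.

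Up to errors of this order, the step multiplies both $x_i$ and $y_i$ by $1-\nu+\nu\lambda$ when $i\in J$. When $i\in K$, it multiplies one of them by $1$ and the other by $1-\nu+\nu\omega/(1-s)$. These factors are bounded away from zero, and the claim follows. ∎

The *model step* thus sends $(p,s)$ to $(\lambda^2p,\,1-\omega/\lambda^2)$. Errors may grow geometrically from step to step. We compensate with occasional *centering steps* ($\alpha=\sigma=1$), which reduce errors quadratically. Fix $\beta_0\in(0,1/4]$ with $\mathcal N_2(\beta_0)\subseteq\mathcal N$.

**Lemma 3.5** *Let $0<s<d$ and $0<\lambda<\lambda'<1$, and put*
$$\alpha(s,\lambda)=1-\lambda^2+(1-\lambda)^2/s. \tag{14}$$
*There are an integer $T$ and a number $\bar\mu>0$ such that every $z\in\mathcal N_2(\beta_0)$ with gap $\mu\le\bar\mu$ starts a cycle of $T$ Newton steps with these properties.*

*(a) The step lengths are $1$ or $\alpha(s,\lambda)$, and the centering parameters lie in $[0,1]$.*

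*(b) All iterates lie in $\mathcal N$ and have gap at most $4\mu$.*

*(c) The last iterate lies in $\mathcal N_2(\beta_0)$ and has gap at most $(\lambda')^{2T}\mu$.*

*(d) If $(1-s)(1+\lambda)^2/(4\lambda)<1+d'$, then the segments between iterates lie in $\mathcal N$.*

*Proof.* The cycle has four phases, whose lengths involve integers $\ell$, $m$, and $\ell_0$.

*Phase 1* consists of $\ell$ centering steps. By Lemma A.1(a), its segments lie in $\mathcal N_2(\beta_0)$. It ends at a point with gap $p_0\le2\mu$ that is $\eta_0$-close to $(p_0,0)$, where $\eta_0=4^{-2^\ell}$. We describe the other phases in the model.

*Phase 2* is one step with $\alpha=1$ and $\sigma=(1-\sqrt s)/(1+\sqrt s)$. It sends $(p,0)$ to $(p/(1+\sqrt s)^2,s)$.

*Phase 3* consists of $m$ steps with $\alpha=\alpha(s,\lambda)$ and $c=1-2(1-\lambda)/\alpha$. By (14),
$$\alpha c=(1-s)(\alpha-1+\lambda^2).$$
Hence $0<c<1-s$, so $\sigma\in(0,1)$, and $\omega=(1-s)\lambda^2$. Each step sends $(p,s)$ to $(\lambda^2p,s)$.

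*Phase 4* consists of $\ell_0$ centering steps. At a state $(p,\tilde s)$ with $0\le\tilde s\le s$, such a step has $c=1-(1-\theta)\tilde s$. It does not increase $p$, and it replaces $\tilde s$ by $((1-c)/(1+c))^2\le\tilde s^2$. Choose $\ell_0$, independently of $m$, so that the final $v(\tilde s)$ satisfies the inequality in (4) strictly with $\beta=\beta_0$.

All model states have $v(\tilde s)$ interior to $\mathcal C$. Under the hypothesis of (d), the whole curves $V(\nu)$ are interior too. Indeed, $V_K-(1-s)V_J$ is concave in $\nu$ and nonnegative at both ends, so $V_K/V_J\ge1-s>1-d$. A step of length 1 from $(p,\tilde s)$ has
$$V_J-V_K=(1-\nu)\tilde s+\nu^2(1-c)^2/4\ge0.$$
In Phase 3, with $X=1-\nu+\nu\lambda$, we have
$$\frac{V_K}{V_J}=(1-s)\frac{(1+\lambda)X-\lambda}{X^2}\le(1-s)\frac{(1+\lambda)^2}{4\lambda}<1+d'.$$

Phases 2–4 use at most $\ell_0+2$ different triples $(\tilde s,\alpha,\sigma)$. Let $\eta_j$ be the closeness of the actual iterate to the model state after $j$ of their steps. By Lemma 3.4, there are $C_1\ge1$ and $\bar\eta\in(0,1)$, independent of $m$, such that $\eta_j+p_0^{1/4}\le\bar\eta$ implies
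$$\eta_{j+1}+p_0^{1/4}\le C_1(\eta_j+p_0^{1/4})$$
and also implies the required neighborhood conditions for that step. It therefore suffices to have
$$C_1^{m+\ell_0+1}\big(4^{-2^\ell}+(2\bar\mu)^{1/4}\big)\le\bar\eta.$$
This holds with $\ell=\mathcal O(\log m)$ and a sufficiently small $\bar\mu$.

All gaps are then at most $2p_0\le4\mu$, and the last is at most $4\lambda^{2m}\mu$. Since $T=m+\mathcal O(\log m)$, a large $m$ gives $4\lambda^{2m}\le(\lambda')^{2T}$. ∎

*Proof of Theorem 3.1.* The function $(1-\lambda)^2-d(A-1+\lambda^2)$ is strictly decreasing on $[0,1]$ and nonpositive at $\sqrt{\rho(A)}$. Hence each $\lambda\in(\sqrt{\rho(A)},1)$ admits an $s<d$ with $\alpha(s,\lambda)\le A$.

Choose $\sqrt{\rho(A)}<\lambda_j<\lambda_j'<1$ with $\lambda_j'\to\sqrt{\rho(A)}$. Let $T_j$ and $\bar\mu_j$ belong to the corresponding cycles. Start at a central point with gap at most $\bar\mu_1$. Repeat cycle $j$, at least once, until the gap is at most $\bar\mu_{j+1}$ and the total number of steps is at least $jT_{j+1}$. Then pass to cycle $j+1$.

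By Lemma 3.5(c), $\limsup\mu_k^{1/k}\le\rho(A)$ along the indices at which cycles begin. The cycle containing step $k$ has length $o(k)$, so Lemma 3.5(b) extends this bound to all indices. Theorem 2.1 gives the opposite inequality. ∎

## 4 Feasible Algorithms: Arbitrary Directions

Many algorithms require the whole step to lie in the neighborhood. Under this requirement the optimal rate can be found without any assumption on the directions. Define
$$\Gamma=\frac{1+d'}{1-d},\qquad\hat\rho=\big(\sqrt\Gamma-\sqrt{\Gamma-1}\big)^4.$$
Thus $\sqrt{\hat\rho}$ is the root in $(0,1)$ of $(1+\lambda)^2=4\Gamma\lambda$.

**Theorem 4.1** *Let $\{z^k\}$ be any feasible sequence with $\mu_k\to0$ whose segments $[z^k,z^{k+1}]$ lie in $\mathcal N$. Then $\liminf\mu_k^{1/k}\ge\hat\rho$. Some Newton sequence of this kind has $\mu_k^{1/k}\to\hat\rho$.*

*Proof.* Suppose that $\sqrt{P_{k+1}/P_k}\to\lambda\in[0,1]$ along a subsequence. On a segment, the products are
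$$w(\nu)=(1-\nu)w^k+\nu w^{k+1}-\nu(1-\nu)\,\delta x\,\delta y.$$
Lemma 2.5 and (7) give
$$R(\nu)/P_k\ge(1-d)(1-\nu+\nu\lambda^2)-o(1),\qquad P(\nu)/P_k\le(1-\nu+\nu\lambda)^2+o(1).$$
Since $R(\nu)\le(1+d')P(\nu)$, we conclude that
$$1-\nu+\nu\lambda^2\le\Gamma(1-\nu+\nu\lambda)^2\qquad\text{for all }\nu\in[0,1].$$
Taking $\nu$ near 1 excludes $\lambda=0$. Taking $\nu=1/(1+\lambda)$ then gives $(1+\lambda)^2\le4\Gamma\lambda$. Hence $\liminf P_{k+1}/P_k\ge\hat\rho$, which proves the bound.

Conversely, if $\sqrt{\hat\rho}<\lambda<1$, the hypothesis of Lemma 3.5(d) holds for $s$ near $d$. Concatenating cycles as in the proof of Theorem 3.1 gives the required sequence. ∎

For the neighborhood (4), with $b=\beta/\sqrt Q$, we have
$$\Gamma=\frac{(1+\theta b)(1+(1-\theta)b)}{(1-\theta b)(1-(1-\theta)b)}.$$
Therefore, as $Q\to\infty$ with $A$ and $\beta$ fixed,
$$1-\rho(A)\sim\frac{2\sqrt{A\beta}}{Q^{1/4}},\qquad1-\hat\rho\sim\frac{2\sqrt{8\beta}}{Q^{1/4}}.$$
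No polygonal path in $\mathcal N_2(\beta)$ can improve the exponent $1/4$. The optimal rate is reached with Newton steps whose length $\alpha(d,\sqrt{\hat\rho})$ is close to 8 for large $Q$. Since $\hat\rho>0$, the superlinear sequences of Corollary 3.2 must leave the neighborhood between iterates infinitely often.

## 5 Convergence of Full-Step Algorithms

For $A=1$ the centering phases are unnecessary, and the optimal rate is attained Q-linearly.

**Theorem 5.1** *For every $\mathcal C$ there is a feasible Newton sequence with $\alpha_k=1$, $\sigma_k\in(0,1)$, and $\mu_{k+1}/\mu_k\to\rho(1)$.*

This sequence is bounded [10, Lemma 2.1]. The first bound in Corollary 2.2 is thus the exact minimum of $\Lambda$ over the standard framework with parameter $\gamma$.

In a small 2-norm neighborhood, a known method attains the optimum. We use the following form of the algorithm of [2, 8].

**Largest-Step Algorithm:** Let $\beta\in(0,1/4]$ and $z^0\in\mathcal N_2(\beta)$. For $k=0,1,\dots$:

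(1) Let $\Delta z^k(\sigma)$ solve (6) with centering parameter $\sigma$. Find the least $\sigma_k\in[0,1]$ such that $z^k+\Delta z^k(\sigma)\in\mathcal N_2(\beta)$ for all $\sigma\in[\sigma_k,1]$.

(2) Set $z^{k+1}=z^k+\Delta z^k(\sigma_k)$.

**Theorem 5.2** *The largest-step algorithm satisfies $\mu_{k+1}\le(1-\beta/(3\sqrt n))\mu_k$ for all $k$, and*
$$\lim_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}=\rho(1)=\left(1+\sqrt{\frac{\beta}{\sqrt Q+(1-\theta)\beta}}\right)^{-2}.$$

Both proofs rest on showing that full steps damp the vector $u$. Note that a full step with $\tau=\sigma\mu$ satisfies

$$x^+/x+y^+/y=e+\tau e/w>0. \tag{15}$$

Hence $z^+>0$ whenever $w^+>0$. Also $z^+\notin\mathcal S$, because $J\ne\emptyset$.

**Lemma 5.3** *In the setting of Lemma 3.3, let $z^+=z+\Delta z$, and put*
$$g=\frac{P-\tau}{P+\tau},\qquad\tilde P=\frac{P}{(1+g)^2},\qquad\pi_J=\frac{P\|u_J\|}{\min_Jw_i},\qquad\pi_K=\frac{R\|u_K\|}{\min_Kw_i},\qquad\chi=\frac{\max_Kw_i}{\min_Kw_i}.$$
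*Then $\tau=(1-g^2)\tilde P$, $\ P^+\ge\tilde P-\mathcal O(\mu^{3/2})$, and*

$$\|w_J^+-\tilde Pe\|\le\tilde P\left[|g|+\tfrac12(1-g)^2\pi_J\right]\|u_J\|+\mathcal O(\mu^{5/4}), \tag{16}$$

$$\|w_K^+-\tau e\|\le\tau\left[\left|1-\frac\tau R\right|\sqrt\chi+\frac{\tau}{2R}\pi_K\right]\|u_K\|+\mathcal O(\mu^{5/4}). \tag{17}$$

*Proof.* The identity for $\tau$ is immediate. Substituting Lemma 3.3 into $w^+=\tau e+\Delta x\Delta y$ gives
$$w_J^+=\tilde P(e+gu_J)+(w\xi\zeta)_J,\qquad w_K^+=\tau e-\kappa_Kw_Kf+(w\xi\zeta)_K,$$
where $f=(\xi_B,\zeta_N)$. Since $e^Tu_J=0$, the first inequality in (13) gives the bound on $P^+$. The second gives
$$\|(w\xi\zeta)_I\|\le\frac{\tau^2\|u_I\|^2}{2\min_Iw_i}+\mathcal O(\mu^{3/2}),\qquad\|w_Kf\|\le\tau\sqrt\chi\,\|u_K\|+\mathcal O(\mu^{5/4}).$$
These estimates and $\tau^2/P=(1-g)^2\tilde P$ yield (16) and (17). ∎

*Proof of Theorem 5.1.* Put $\bar s_k=dk/(k+1)$ and $g_k=\sqrt{\bar s_{k+1}}$. Start at a central point with gap $p_0$, and take full steps with
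$$\tau_k=P_k(1-g_k)/(1+g_k).$$
Let $p_{k+1}=P_k/(1+g_k)^2$, so that $\tau_k=(1-\bar s_{k+1})p_{k+1}$. Measure the error by
$$E_k=\max\left\{\left\|\frac{w_J^k}{p_k}-e\right\|,\ \left\|\frac{w_K^k}{(1-\bar s_k)p_k}-e\right\|\right\},\qquad E_0=0.$$

Suppose that $z^k\in\mathcal N$ and that $E_k$ and $p_k$ are small. Up to $\mathcal O(E_k)$, the ratio $\tau_k/R_k$ equals $(1-g_k)/((1+g_k)(1-\bar s_k))$. This number lies between $c_*=(1-\sqrt d)/(1+\sqrt d)$ and $(1+g_0)^{-2}$. Hence $0<\tau_k<\min(P_k,R_k)$, and so $\sigma_k\in(0,1)$.

The brackets in (16) and (17) are at most $\max(\sqrt d,1-c_*)+\mathcal O(E_k)$, and $\|u_I^k\|\le E_k/(1-E_k)$. Also $p_{k+1}\le(1+E_k)(1+g_0)^{-2}p_k$. There are thus constants $\vartheta<1$, $C$, and $\epsilon>0$ such that, if $z^k\in\mathcal N$ and $E_k,p_k\le\epsilon$, then
$$E_{k+1}\le\vartheta E_k+Cp_k^{1/4},\qquad p_{k+1}^{1/4}\le\vartheta p_k^{1/4}.$$
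While these inequalities apply, $E_k\le Ck\vartheta^{k-1}p_0^{1/4}$.

The cone $\mathcal C$ contains a ball of some radius $b$ about $e$. By convexity, it contains the ball of radius $b/(k+1)$ about $v(\bar s_k)=(e+kv(d))/(k+1)$. Choose $p_0\le\epsilon$ so small that
$$Ck\vartheta^{k-1}p_0^{1/4}\le\min\{\epsilon,\ b/(2k+2)\}\qquad\text{for all }k.$$
Induction and (15) show that every $z^k$ lies in $\mathcal N$ and that $E_k\to0$. Consequently $\mu_k/p_k\to1-(1-\theta)d$ and $p_{k+1}/p_k\to(1+\sqrt d)^{-2}$. ∎

*Proof of Theorem 5.2.* By Lemma A.1(b), all $\sigma\in[1-\beta/\sqrt n,1]$ are acceptable in step (1). A least $\sigma_k$ exists, because $\mathcal N_2(\beta)\cup\mathcal S$ is closed and no full step reaches $\mathcal S$. Lemma A.1(c) now gives the first assertion, so $\mu_k\to0$.

We omit the index $k$. By (9), $R^+=\tau+o(\mu)$. Lemma 5.3 and $\tilde P\ge P/4$ then give
$$d\ge s^+\ge g^2-o(1).$$
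Applied to the preceding step, this shows that $s\ge-o(1)$. Hence $\tau\le\mu\le(1+o(1))P$, and so $g\ge-o(1)$.

From (4),
$$1/d\ge1/n+4\sqrt{1-1/n}\ge1/2+2\sqrt2,$$
so $\sqrt d<0.55$. For large $k$ we therefore have $g<0.55$ and
$$0.29\le\frac\tau R=\frac{1-g}{(1+g)(1-s)}\le\frac43,$$
where the upper bound uses $\tau\le\mu\le4R/3$.

In $\mathcal N_2(1/4)$ we have $\pi_J,\pi_K\le1/3$ and $\sqrt\chi\le\sqrt{5/3}<1.3$. The bracket in (16) is thus at most $0.55+1/6+o(1)$. The bracket in (17) is at most
$$\max_{0.29\le c\le4/3}\big(1.3\,|1-c|+c/6\big)<0.98.$$
Since the mean minimizes the distance to multiples of $e$,
$$\|u_J^+\|\le\|w_J^+-\tilde Pe\|/P^+,\qquad\|u_K^+\|\le\|w_K^+-\tau e\|/R^+.$$
It follows that $\|u_I^+\|\le0.98\|u_I\|+o(1)$ for $I=J,K$. Hence $u\to0$. By (16) and (17), $P^+/\tilde P\to1$ and $s^+=g^2+o(1)$.

For large $k$ we have $\sigma_k>0$, so minimality of $\sigma_k$ forces $\|w^+-\mu^+e\|=\beta\mu^+$. The identity
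$$\|w-\mu e\|^2=Q(P-R)^2+P^2\|u_J\|^2+R^2\|u_K\|^2$$
now shows that $\sqrt Q\,|s|/(1-(1-\theta)s)\to\beta$. Since $s\ge-o(1)$, we obtain $s\to d$, and then $g\to\sqrt d$. Thus $P^+/P\to(1+\sqrt d)^{-2}$. The ratio $\mu/P$ has a positive limit, so $\mu^+/\mu\to\rho(1)$. ∎

## A Appendix

This appendix proves the two standard estimates used above. The distance bound in the first is a form of the error bound of Mangasarian and Shiau [7].

*Proof of Lemma 2.3.* With $z^*$ as in Section 1,
$$(x-x^*)^TM(x-x^*)+(x^*)^Ty+(y^*)^Tx=n\mu-(x-x^*)^Tr=\mathcal O(\mu).$$
All three terms on the left are nonnegative. Hence $x_N,y_B=\mathcal O(\mu)$ and $(M+M^T)(x-x^*)=\mathcal O(\sqrt\mu)$. Since each $w_i$ is of exact order $\mu$, the components of $x_B$ and $y_N$ are bounded away from zero.

The linear system
$$\bar y=M\bar x+q,\qquad\bar z\ge0,\qquad\bar x_N=0,\qquad\bar y_B=0,\qquad(M+M^T)(\bar x-x^*)=0$$
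is satisfied by $z^*$. By the identity above, all its solutions belong to $\mathcal S$. The point $z$ violates it by $\mathcal O(\sqrt\mu)$. Hoffman's theorem [4] bounds the distance to the solution set of a consistent linear system by a constant times the violation. Thus $\operatorname{dist}(z,\mathcal S)=\mathcal O(\sqrt\mu)$. ∎

**Lemma A.1** *Let $z\in\mathcal N_2(\beta)$ with $0<\beta\le1/4$, and let $z^+$ result from a full Newton step with $\sigma\in[0,1]$.*

*(a) If $\sigma=1$, then $[z,z^+]\subseteq\mathcal N_2(\beta)$, $z^+\in\mathcal N_2(\beta^2)$, and $\mu\le\mu^+\le(1+\beta^2)\mu$.*

*(b) If $1-\sigma\le\beta/\sqrt n$, then $z^+\in\mathcal N_2(\beta)$.*

*(c) If $1-\sigma\ge\beta/\sqrt n$, then $\mu^+\le(1-(1-\sigma)/3)\mu$.*

*Proof.* Put $f=\sqrt w\,\Delta x/x$, $f'=\sqrt w\,\Delta y/y$, and $E=(\beta^2+n(1-\sigma)^2)\mu$. Then $f^Tf'\ge0$ and $\|f+f'\|^2\le4E/3$. Therefore
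$$0\le\Delta x^T\Delta y\le E/3,\qquad\|\Delta x\Delta y\|\le2E/3.$$
Along the step,
$$w(\nu)=(1-\nu)w+\nu\sigma\mu e+\nu^2\Delta x\Delta y,$$
so that
$$\mu(\nu)\ge(1-\nu+\nu\sigma)\mu,\qquad\|w(\nu)-\mu(\nu)e\|\le(1-\nu)\beta\mu+2\nu^2E/3.$$
In cases (a) and (b), $2E/3\le\beta\mu/3<\beta\sigma\mu$. Hence the products stay positive and the segment lies in $\mathcal N_2(\beta)$. The rest of (a) follows from $E=\beta^2\mu$. In case (c),
$$\mu^+\le\left(\sigma+\tfrac23(1-\sigma)^2\right)\mu\le\left(1-\tfrac13(1-\sigma)\right)\mu.\qquad∎$$

## References

[1] A. S. El-Bakry, R. A. Tapia, and Y. Zhang, *On the convergence rate of Newton interior-point methods in the absence of strict complementarity*, Comput. Optim. Appl., 6 (1996), pp. 157–167.

[2] C. C. Gonzaga, *The largest step path following algorithm for monotone linear complementarity problems*, Math. Programming, 76 (1997), pp. 309–332.

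[3] A. Griewank, *On solving nonlinear equations with simple singularities or nearly singular solutions*, SIAM Review, 27 (1985), pp. 537–563.

[4] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[5] C. T. Kelley and R. Suresh, *A new acceleration method for Newton's method at singular points*, SIAM J. Numer. Anal., 20 (1983), pp. 1001–1009.

[6] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[7] O. L. Mangasarian and T.-H. Shiau, *Error bounds for monotone linear complementarity problems*, Math. Programming, 36 (1986), pp. 81–89.

[8] K. McShane, *Superlinearly convergent $O(\sqrt nL)$-iteration interior-point algorithms for linear programming and the monotone linear complementarity problem*, SIAM J. Optim., 4 (1994), pp. 247–261.

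[9] S. Mizuno, *A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition*, Math. Oper. Res., 21 (1996), pp. 382–400.

[10] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Preprint MCS-P357-0493, Argonne National Laboratory, 1993; Comput. Optim. Appl., 3 (1994), pp. 131–155. Numbering refers to the preprint.

[11] C. Oberlin and S. J. Wright, *An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems*, Math. Programming, 117 (2009), pp. 355–386.

[12] J. Stoer, M. Wechs, and S. Mizuno, *High order infeasible-interior-point methods for solving sufficient linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 832–862.

[13] J. F. Sturm, *Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists*, Math. Oper. Res., 24 (1999), pp. 72–94.

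[14] Y. Ye and K. Anstreicher, *On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP*, Math. Programming, 62 (1993), pp. 537–551.
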